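# Globalized Γ-Robustness for Submodular Objectives: Sharp Thresholds for the Growth of the Uncertainty Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A globalized Γ-robust model replaces the fixed budget of the adversary by an uncertainty reserve $f(\Gamma)$, which grows with the number $\Gamma$ of deviations. We ask how fast a convex reserve may grow before the robust counterpart becomes harder to approximate than the nominal problem. We study this question for the maximization of a monotone submodular function over a matroid when selected items can fail.

Our main result concerns wide instances, in which all sets of $k$ items are feasible and the reserve for a small fraction of $k$ failures exceeds the optimal value. For $f(\Gamma)=\beta\Gamma^q$, the optimal nominal ratio $1-1/e$ can be approached on these instances in randomized polynomial time if and only if $q\le q^*=5.99\ldots$ For larger exponents, this takes exponentially many value queries. For general convex reserves, we introduce a convexity gap $\kappa(f)\in[0,1]$. On wide instances, the nominal ratio is retained if $\kappa(f)<0.468$ and lost if $\kappa(f)>1/(e-1)$. Without any width assumption, a constant ratio is achievable in polynomial time if and only if $\kappa(f)<1$. All lower bounds hold unconditionally in the value-oracle model.

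**Keywords:** Globalized Robust Optimization, Gamma-Uncertainties, Submodular Maximization, Approximation Algorithms, Oracle Complexity

**Mathematics Subject Classification:** 90C17 - 90C27 - 68W25 - 68Q17

## 1 Motivation

A planner who selects sensors, facilities or suppliers has to expect that some of them will fail. Let $g(H)$ be the value of a set $H$ of working items. In the spirit of Bertsimas and Sim (2004), the planner may fix a budget $\Gamma$ and demand $g(H\setminus F)\ge\omega$ for all sets $F$ of at most $\Gamma$ failures. This treats a single failure like $\Gamma$ failures and ignores everything beyond the budget. Globalized robustness, which goes back to Ben-Tal et al. (2006, 2017), lets the requirement weaken gradually. Bärmann et al. (2019) have carried this idea over to Γ-uncertainty by means of an *uncertainty reserve* $f$. In our setting, their requirement reads

$$g(H\setminus F)\ \ge\ \omega-f(|F|)\qquad(\forall F\subseteq H).$$

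For linear objectives, they obtain compact reformulations. Their experiments with linear and quadratic reserves indicate that the globalized counterpart is no more difficult to solve than the strict one.

Many objectives in selection problems, such as coverage or facility location, are submodular. For these, the nominal problem over a matroid can be approximated within $1-1/e$ (Călinescu et al., 2011). This is best possible with polynomially many value queries (Nemhauser and Wolsey, 1978).

The published guarantees for the strict robust counterpart, which was introduced by Krause et al. (2008), are considerably weaker. Under a cardinality bound $k$, Orlin et al. (2018) approach $1-1/e$ for constant $\Gamma$ and obtain the ratio $0.387$ for $\Gamma=o(\sqrt k)$. Bogunovic et al. (2017) extend the latter ratio to almost linear $\Gamma$. The guarantees of Tzoumas et al. (2017) and Bogunovic et al. (2018) for larger budgets depend on structural parameters of $g$, such as its curvature.

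We show that globalization can remove the loss in the approximation ratio altogether, and that the shape of the reserve decides whether it does. For convex $f$, we measure the shape by a *convexity gap* $\kappa(f)$, the largest relative distance between $f$ and its chords at large scales. The regime $\Gamma=o(k)$ of the strict model corresponds to what we call *wide* instances. In these, all $k$-sets are feasible and the reserve for $\delta k$ failures exceeds the optimal value, where $\delta$ is a small constant. Our results in the value-oracle model are as follows.

- On wide instances with $f(\Gamma)=\beta\Gamma^q$, the ratio $1-1/e$ can be approached in randomized polynomial time exactly if $\kappa(f)\le1/(e-1)$, that is, if $q\le q^*=5.99\ldots$ (Theorems 3.9 and 4.4). Thus linear, quadratic and even quintic reserves come at no loss, whereas $\Gamma^6$ does not.
- On wide instances with any convex reserve, the ratio $1-1/e$ can be approached if $\kappa(f)<0.468$, and it cannot if $\kappa(f)>1/(e-1)=0.581\ldots$
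- On arbitrary instances, a constant ratio is achievable exactly if $\kappa(f)<1$. For power reserves, we determine the best ratio up to a factor of 4 (Theorems 3.1 and 4.3).

The main difficulty is that the worst case for a given solution cannot be found efficiently. Our algorithm inspects only a few scenarios, namely those which an adversary would choose under linear reserves. It derives from them an ascent direction whose guarantee extends to the scenarios it has not seen.

We build on several known ideas. The exponential weighting of gradients comes from the non-oblivious local search of Filmus and Ward (2014), in the continuous form of Zhang et al. (2022). We combine it with online gradient ascent (Zinkevich, 2003), the principal partition (Fujishige, 1980) and swap rounding (Chekuri et al., 2010). Our lower bounds interlock two known ways of hiding a set: a hidden weak set as in Svitkina and Fleischer (2011), and a hidden optimum as in Nemhauser and Wolsey (1978) and Vondrák (2013).

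Our problem differs from the *addition-robust* maximization of Dütting et al. (2024), where a solution has to remain good after unknown items have been added. For the underlying online problem, Fu et al. (2026) have established the barrier $2-\sqrt2$. The mechanism behind those bounds, an unknown set that overlaps with what the algorithm selects, also appears in our Section 4.2.

Section 2 introduces the model and the convexity gap. Section 3 contains the algorithms and Section 4 the lower bounds. We conclude in Section 5.

## 2 The Concept of the Convexity Gap

### 2.1 Globalized Γ-Robustness under Item Failures

Let $N$ be a set of $n$ items, and let $X\subseteq2^N$ consist of the independent sets of a matroid. Let $g\colon2^N\to\mathbb R_+$ be monotone and submodular with $g(\emptyset)=0$. An *uncertainty reserve* is a convex function $f\colon\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ which is not identically zero. Both $f(\Gamma)$ and $f(\Gamma)/\Gamma$ are then non-decreasing. The *globalized Γ-robust counterpart* is

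$$\omega:=\max_{H\in X}\operatorname{grob}(H),\qquad\operatorname{grob}(H):=\min_{F\subseteq H}\{g(H\setminus F)+f(|F|)\}.\tag{1}$$

The function $\operatorname{grob}$ is monotone. For additive $g$, Problem (1) is the maximization version of the model of Bärmann et al. (2019) in which a deviating coefficient drops to zero.

We regard $f$ as fixed, while $g$ and $X$ are given by a value oracle and an independence oracle. Running times count oracle calls and operations on real numbers. An algorithm has *ratio* $\alpha$ if its output $H\in X$ fulfils $\mathbb E[\operatorname{grob}(H)]\ge\alpha\omega$. Note that the adversary chooses $F$ after seeing $H$.

**Definition 2.1.** An instance is *$\delta$-wide* if it comes with an integer $k\le n$ such that all sets of at most $k$ items belong to $X$ and $\omega<f(\lfloor\delta k\rfloor)$.

The first condition holds for the cardinality constraint $|H|\le k$, and for partition matroids with capacities of at least $k$. The second implies that every worst case has fewer than $\delta k$ failures. It holds, for example, if $f(\lfloor\delta k\rfloor)$ exceeds the nominal optimum.

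### 2.2 Measuring the Convexity of a Reserve

**Definition 2.2.** For an integer $u$ with $f(u)>0$, let

$$\kappa_u(f):=\max_{t=0,\dots,u}\left\{\frac tu-\frac{f(t)}{f(u)}\right\}.$$

The *convexity gap* of $f$ is $\kappa(f):=\limsup_{u\to\infty}\kappa_u(f)$. We also write $\bar\kappa(f):=\sup_u\kappa_u(f)$.

Each $\kappa_u(f)$ is smaller than 1, so $\kappa(f)<1$ holds if and only if $\bar\kappa(f)<1$. Both are equivalent to the doubling condition $f(2\Gamma)=O(f(\Gamma))$. Indeed, under this condition, every pair $(t,u)$ with large $u$ has $t/u\le1/2$ or $f(t)/f(u)=\Omega(1)$. Conversely, $t\ge(1+\bar\kappa)u/2$ implies $f(t)\ge(1-\bar\kappa)f(u)/2$, and a bounded number of such steps halves a large $u$.

For a *power reserve* $f(\Gamma)=\beta\Gamma^q$ with $\beta>0$ and $q>1$, we have

$$\kappa(f)=\bar\kappa(f)=\max_{x\in[0,1]}\{x-x^q\}=(q-1)\,q^{-q/(q-1)}.$$

This value increases with $q$, and $1-\kappa(f)=\Theta(\log q/q)$ for $q\to\infty$. Linear reserves have gap 0 and quadratic ones have gap $1/4$. We will use the constants

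$$\kappa^*:=\frac1{e-1}=0.58197\ldots,\qquad p:=1-\kappa^*,\qquad\kappa^\circ:=\frac{e-1}{e^2-e-1}=0.46809\ldots$$

They satisfy

$$1+\kappa^*=e\kappa^*,\qquad1-\kappa^\circ=ep\kappa^\circ,\qquad1+\kappa^\circ\kappa^*=e\kappa^\circ.\tag{2}$$

Let $q^*$ be the exponent whose gap is $\kappa^*$. The gap for $q=6$ is $0.58235\ldots$, so $q^*<6$. Numerically, $q^*\approx5.991$.

### 2.3 Linear Reserves and Submodularity

Bärmann et al. (2019, Theorem 3.8) absorb a linear reserve into the objective coefficients. The analogue for submodular functions is the classical convolution with an additive function (Edmonds, 1970). For $\lambda\ge0$ and $S,T\subseteq N$, let

$$g_\lambda(S,T):=\min_{T\subseteq K\subseteq N}\{g(K)+\lambda|S\setminus K|\}.$$

Here, the items in $S$ can be destroyed at price $\lambda$, while those in $T$ cannot fail. This value can be computed by submodular minimization (Grötschel et al., 1988), and

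$$g(T)\le g_\lambda(S,T)\le g(T)+\lambda|S\setminus T|.\tag{3}$$

**Lemma 2.3.** *As a set function on two disjoint copies of $N$, the function $g_\lambda$ is monotone and submodular.*

*Proof.* Monotonicity is clear. Let $K$ and $K'$ attain the minimum for $(S,T)$ and $(S',T')$. Then $K\cup K'$ contains $T\cup T'$, and $K\cap K'$ contains $T\cap T'$. Checking each item separately, we find

$$|(S\cup S')\setminus(K\cup K')|+|(S\cap S')\setminus(K\cap K')|\le|S\setminus K|+|S'\setminus K'|.$$

The claim now follows from the submodularity of $g$. □

## 3 Uncertainty Reserves with a Small Gap

### 3.1 A First Algorithm for Arbitrary Instances

**Theorem 3.1.** *For every reserve $f$, Problem (1) has a deterministic polynomial-time algorithm with ratio $(1-\bar\kappa(f))/4$.*

*Proof.* We first estimate $\omega$. Take a maximum-weight basis for the weights $g(\{i\})$, and let $w_1\ge w_2\ge\dots$ be its weights, padded with zeros. Its robust value is at least $\omega_0:=\min_t\{w_{t+1}+f(t)\}$. On the other hand, removing the $t$ heaviest items from any independent set leaves only items of weight at most $w_{t+1}$. Hence $\omega_0\le\omega\le n\omega_0$. We may assume $\omega_0>0$. One of $O(\log n)$ candidates $y=(4/3)^j\omega_0/4$ then lies in $[\omega/4,\omega/3]$.

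For this $y$, let $u$ be the smallest integer with $f(u)\ge y$, and set $\lambda:=y/u$. We have $u\le n$ because $\omega\le f(n)$. Run the matroid greedy algorithm for $g_\lambda(\cdot,\emptyset)$. It produces sets $\emptyset=H_0\subset\dots\subset H_m=H$, where $H$ is a basis, with gains $\theta_1\ge\dots\ge\theta_m$. We claim that $g_\lambda(H,\emptyset)\ge y$.

Suppose otherwise. Then $\theta_j<\lambda$ for all $j\ge u$. By the augmentation property, an optimal basis can be ordered as $o_1,\dots,o_m$ such that $o_j$ is a feasible choice in step $j$ (cf. Fisher et al., 1978). For $j\ge u$, the gain of $o_j$ in step $j$ is at most $\theta_j<\lambda$. A minimizer $K$ for $g_\lambda(H_{j-1}+o_j,\emptyset)$ must therefore contain $o_j$, which means

$$g_\lambda(H_{j-1},\{o_j\})-g_\lambda(H_{j-1},\emptyset)\le\theta_j.$$

For $T:=\{o_j\mid j\ge u\}$, Lemma 2.3 and (3) yield

$$g(T)\le g_\lambda(H,T)\le g_\lambda(H,\emptyset)+\sum_{j\ge u}\theta_j<2y.$$

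This contradicts $g(T)\ge\omega-f(u-1)>2y$.

By (3), $\operatorname{grob}(H)$ is at least the computable number

$$\min_{t=0,\dots,n}\{[g_\lambda(H,\emptyset)-\lambda t]^++f(t)\}.$$

Its terms with $t\ge u$ are at least $y$. Those with $t<u$ are at least $y(1-t/u+f(t)/f(u))\ge(1-\bar\kappa(f))y$. We try all candidates $y\le f(n)$ and return the solution for which this number is largest. □

### 3.2 Reduction to a Small Core

In the rest of this section, we aim for the ratio $1-1/e$. Fix $\varepsilon\in(0,1/4)$ and a $\delta$-wide instance. Let $r:=\lfloor\varepsilon k\rfloor$ and $\bar\Gamma:=\lfloor\delta k\rfloor$, and note that $\bar\Gamma\ge1$. Since $r/\bar\Gamma\ge\varepsilon/\delta-1$, we can choose $\delta=\delta(\varepsilon)$ so small that

$$\bar\Gamma\le\varepsilon(r-\bar\Gamma)\qquad\text{and}\qquad(er/\bar\Gamma)^{\bar\Gamma}\exp(-\varepsilon^3(r-\bar\Gamma)/8)\le\varepsilon.\tag{4}$$

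We first spend $r$ items on a *core*, which limits the influence of every other item.

**Lemma 3.2.** *In polynomial time, we can compute a set $C$ of $r$ items and a price $\lambda\le\omega/(r-\bar\Gamma)$ such that $G:=g_\lambda(C,\cdot)$ fulfils $G(T+i)-G(T)\le\lambda$ for all $T\subseteq N$ and $i\notin C$.*

*Proof.* Start with $C=\emptyset$. In each of $r$ steps, add an item $i\notin C$ which maximizes the score

$$\min_{S\subseteq C}\frac{g(S+i)}{|S|+1}.$$

A score can be computed with at most $n+1$ submodular minimizations by the discrete Newton method. The selected scores do not increase. Let $\lambda$ be the last one.

Considering the item of $S$ which was added last shows $g(S)\ge\lambda|S|$ for all $S\subseteq C$. As $C\in X$, we have $\operatorname{grob}(C)\le\omega<f(\bar\Gamma)$. Thus the worst case for $C$ has fewer than $\bar\Gamma$ failures, and $\omega\ge\lambda(r-\bar\Gamma)$.

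For each $i\notin C$, the last step provides a set $S\subseteq C$ with $g(S+i)\le\lambda(|S|+1)$. Let $K$ attain the minimum for $G(T)$. If $i\in K$, there is nothing to show. Otherwise,

$$g(K\cup S+i)-g(K)\le g(S+i)-g(S\cap K)\le\lambda(|S\setminus K|+1).$$

Passing from $K$ to $K\cup S+i$ saves $\lambda|S\setminus K|$ in the price term, so $G(T+i)\le G(T)+\lambda$. □

By (4), we have $\lambda\le\lambda\bar\Gamma\le\varepsilon\omega$. From now on, a *scenario* is a set $Y\subseteq C$ of surviving core items, and $\gamma(Y):=|C\setminus Y|$ counts its failures. Let $H^*$ be an optimal solution, and define

$$O:=H^*\setminus C,\qquad b:=\min\{\omega,G(O)\},\qquad h_Y:=\max\{\omega-f(\gamma(Y)),\,b\}.$$

Then

$$G(Y\cup O)\ge h_Y\qquad\text{and}\qquad G(Y)\ge h_Y-b.\tag{5}$$

The first inequality follows from $G\ge g$ and monotonicity. The second is trivial if $b=\omega$, and otherwise it follows from $G(Y\cup O)\le G(Y)+G(O)$. If $\lambda=0$, then $g(Y)=G(Y\cup O)$ for all $Y\subseteq C$, so $C$ is optimal. We thus assume $\lambda>0$.

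Let $P$ be the independence polytope of the matroid restricted to $N\setminus C$. It contains the incidence vector $y^*$ of $O$. For $y\ge0$, let the random set $R(y)$ contain each $i\notin C$ independently with probability $1-e^{-y_i}$. We set

$$U_Y(y):=\mathbb E[G(Y\cup R(y))],\qquad\operatorname{val}(y):=\min_{Y\subseteq C}\{U_Y(y)+f(\gamma(Y))\}.$$

We have $\partial_iU_Y(y)=\mathbb E[G(Y\cup R(y)+i)-G(Y\cup R(y))]$. These derivatives lie in $[0,\lambda]$ and do not increase with $y$. In particular, $U_Y$ is concave along non-negative directions.

To return to integer solutions, we use the following theorem of Chekuri et al. (2010). Given a point $z$ in a matroid polytope, swap rounding finds in polynomial time a random independent set $H$ with $\Pr[i\in H]=z_i$. For every monotone submodular function $\phi\ge0$ with marginal values in $[0,\lambda]$, it fulfils

$$\Pr[\phi(H)\le(1-\varepsilon)\mu_0]\le\exp(-\varepsilon^2\mu_0/(8\lambda)).$$

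Here, $\mu_0$ is the mean of $\phi$ when items are drawn independently with probabilities $z_i$.

**Lemma 3.3.** *Given $y\in P$, we can compute in polynomial time a random set $H\in X$ such that $\operatorname{grob}(H)\ge(1-2\varepsilon)\operatorname{val}(y)-2\varepsilon\omega$ with probability at least $1-\varepsilon$.*

*Proof.* Let $z$ equal 1 on $C$ and $(1-\varepsilon)y$ elsewhere. Every dependent set $S$ has rank at least $k$, so $z(S)\le r+(1-\varepsilon)\operatorname{rank}(S)\le\operatorname{rank}(S)$. Hence $z$ lies in the matroid polytope, and swap rounding returns a set $H\supseteq C$.

For a fixed scenario $Y$, let $\phi(H):=G(Y\cup(H\setminus C))-G(Y)$. By $1-e^{-x}\le x$ and concavity, $\mu_0\ge(1-\varepsilon)(U_Y(y)-G(Y))$. The event $\phi(H)<(1-\varepsilon)\mu_0-\varepsilon\omega$ requires $\mu_0\ge\varepsilon\omega$. Its probability is therefore at most $\exp(-\varepsilon^3(r-\bar\Gamma)/8)$. By (4) and a union bound, with probability at least $1-\varepsilon$,

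$$G(Y\cup(H\setminus C))\ge(1-2\varepsilon)U_Y(y)-\varepsilon\omega\qquad(\forall Y\subseteq C\text{ with }\gamma(Y)\le\bar\Gamma).$$

Let $F$ be a worst case for $H$, so that $|F|<\bar\Gamma$, and let $Y:=C\setminus F$. By (3) and Lemma 3.2,

$$g(H\setminus F)\ge G(H\setminus F)-\lambda|F\cap C|\ge G(Y\cup(H\setminus C))-\lambda|F|.$$

The claim follows from $\lambda|F|\le\varepsilon\omega$ and $f(|F|)\ge f(\gamma(Y))$. □

### 3.3 An Ascent Direction

Fix $y\in P$. We estimate $U_Y(y)$ by the average $\psi(Y)$ of $G(Y\cup R)$ over independent samples $R$ of $R(y)$, using the same samples for all $Y$. Likewise, let $a_Y$ be a sample average for the vector

$$\int_0^1e^{s-1}\nabla U_Y(sy)\,ds.$$

Its entries lie in $[0,\lambda]$. We call the estimates *accurate* if, for all $Y\subseteq C$, the error of $\psi(Y)$ and the $\ell_1$-error of $a_Y$ are at most $\lambda$. Since $G(Y\cup R)-G(Y)\in[0,n\lambda]$, Hoeffding's inequality shows that $O(n^3\log(1/\varepsilon))$ samples give accurate estimates with probability at least $1-\varepsilon/n^2$. We assume accuracy in this and the next subsection.

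Whatever the samples are, $\psi$ is monotone and submodular, and $\Delta(Y):=\psi(Y)-G(Y)$ is non-increasing in $Y$. For the analysis only, let $Z$ minimize $\psi(Y)+f(\gamma(Y))$, and set

$$v:=\psi(Z)+f(\gamma(Z)),\qquad D:=\omega-v,\qquad\rho_Y:=a_Y^T(y^*-y)+3\lambda.$$

Our goal is to bound the deficit $D$ by $\omega/e$ plus a convex combination of the $\rho_Y$ whose weights we can compute.

**Lemma 3.4.** *For all $Y\subseteq C$, we have*

$$\psi(Y)+f(\gamma(Y))+\rho_Y\ge\omega-b/e,\tag{6}$$

$$\psi(Y)+f(\gamma(Y))+\kappa^*\Delta(Y)+(1+\kappa^*)\rho_Y\ge\omega,\tag{7}$$

$$\psi(\emptyset)+(1+\kappa^*)\rho_\emptyset\ge pb+\kappa^*D,\tag{8}$$

$$\psi(Y)+pf(\gamma(Y))+\rho_Y+\kappa^*\rho_\emptyset\ge p\omega+\kappa^*D.\tag{9}$$

*Proof.* Let $V_Y(s):=\mathbb E[G(Y\cup O\cup R(sy))]$. This function is concave and non-decreasing in $s$, and $V_Y(0)\ge h_Y$. By monotonicity and submodularity,

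$$V_Y(1)\ge V_\emptyset(1)\ge U_\emptyset(y)+V_Z(1)-U_Z(y)\ge\psi(\emptyset)+D-2\lambda.$$

Submodularity also gives

$$\nabla U_Y(sy)^T(y^*-y)\ge V_Y(s)-U_Y(sy)-\frac{d}{ds}U_Y(sy).$$

We multiply by $e^{s-1}$, integrate over $[0,1]$ and use $V_Y(s)\ge(1-s)V_Y(0)+sV_Y(1)$. The estimation errors sum to less than $3\lambda$, and we obtain

$$\psi(Y)+\rho_Y\ge\frac{G(Y)}e+\Big(1-\frac2e\Big)h_Y+\frac1e\max\{h_Y,\ \psi(\emptyset)+D\}.\tag{10}$$

Choose the first term of the maximum. Then (6) follows from (5), and (7) follows by substituting $G(Y)=\psi(Y)-\Delta(Y)$ and dividing by $1-1/e$.

Now choose the second term. For $Y=\emptyset$, we use $G(\emptyset)\ge0$ and $h_\emptyset\ge b$ and solve for $\psi(\emptyset)$, which gives (8). For general $Y$, we insert (5) and (8) into (10). By (2), this yields

$$\psi(Y)+\rho_Y+\kappa^*\rho_\emptyset\ge\Big(1-\frac1e\Big)h_Y-\Big(\kappa^*-\frac1e\Big)b+\kappa^*D.$$

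Since $h_Y\ge b$, the right-hand side is at least $ph_Y+\kappa^*D$. This proves (9). □

**Lemma 3.5.** *Suppose that $Y\subseteq C$ fulfils one of the conditions*

$$v\ge\psi(Y)+pf(\gamma(Y)),\tag{A}$$

$$v\ge(1-\kappa^\circ)\big(\psi(Y)+f(\gamma(Y))\big)+\kappa^\circ\psi(\emptyset),\tag{B}$$

$$v\ge p\big(\psi(Y)+f(\gamma(Y))+\kappa^*\Delta(Y)-\kappa^*(b-D)\big)+\kappa^*\psi(\emptyset).\tag{C}$$

*Then $D\le\omega/e+\alpha\rho_Y+(1-\alpha)\rho_\emptyset$, where $\alpha=1-1/e$ in case* (A) *and $\alpha=p$ in the other two cases.*

*Proof.* Recall that $v=\omega-D$. In case (A), Inequality (9) gives

$$(1+\kappa^*)D\le\kappa^*\omega+\rho_Y+\kappa^*\rho_\emptyset.$$

In case (B), we insert (6) and (8). The terms in $b$ cancel by (2), and

$$(1+\kappa^\circ\kappa^*)D\le\kappa^\circ\omega+(1-\kappa^\circ)\rho_Y+\kappa^\circ(1+\kappa^*)\rho_\emptyset.$$

In case (C), we insert (7) and (8). Again $b$ cancels, and

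$$(1+\kappa^*)D\le\kappa^*\omega+(1+\kappa^*)(p\rho_Y+\kappa^*\rho_\emptyset).$$

In each case, we divide by the coefficient of $D$ and apply (2). □

To find such a scenario, we use the lexicographically optimal base of Fujishige (1980), which can be computed by polynomially many submodular minimizations. It is a vector $z\in\mathbb R_+^C$ with

$$\psi(Y)\ge\psi(\emptyset)+z(Y)\qquad(\forall Y\subseteq C),\tag{11}$$

where equality holds for all lower level sets of $z$.

Let $\nu_1>\dots>\nu_l$ be the distinct entries of $z$. Set $Y_0:=C$ and $Y_j:=\{i\in C\mid z_i<\nu_j\}$ for $j\ge1$, and write $\gamma_j:=\gamma(Y_j)$. We call $Y_0\supset\dots\supset Y_l=\emptyset$ the *chain*. Let $L\colon[0,r]\to\mathbb R$ interpolate the points $(\gamma_j,\psi(Y_j))$ linearly. It has slope $-\nu_j$ on $[\gamma_{j-1},\gamma_j]$, and (11) implies $\psi(Y)\ge L(\gamma(Y))$ for all $Y$.

**Lemma 3.6.** *If $\kappa(f)<\kappa^\circ$, then a scenario fulfilling* (B) *can be computed in polynomial time.*

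*Proof.* There is a constant $T$ such that $f(u)>0$ and $\kappa_u(f)\le\kappa^\circ$ for all integers $u>T$. We minimize $\psi(Y)+f(\gamma(Y))$ over the chain and all scenarios with $\gamma(Y)\le T$. Let $A$ be the minimum value and $d:=A-\psi(\emptyset)$. We have to show $v\ge A-\kappa^\circ d$.

If $d\le0$, this follows from $v\ge\psi(\emptyset)$. So let $d>0$ and $t:=\gamma(Z)$. If $t\le T$, then $v\ge A$. Otherwise, write $t=(1-\vartheta)\gamma_{j-1}+\vartheta\gamma_j$ with $\vartheta\in[0,1]$, and set

$$d':=\min\{d,f(\gamma_j)\},\qquad c:=f(t)-(1-\vartheta)f(\gamma_{j-1})\ge0.$$

We have $\psi(Y_{j-1})\ge A-f(\gamma_{j-1})$ and $\psi(Y_j)\ge A-d'$. Therefore,

$$A-v\le A-L(t)-f(t)\le\vartheta d'-c\le d'\Big(\vartheta-\frac c{f(\gamma_j)}\Big)\le d'\Big(\frac t{\gamma_j}-\frac{f(t)}{f(\gamma_j)}\Big)\le\kappa^\circ d.$$

The fourth inequality uses $f(\gamma_{j-1})/f(\gamma_j)\le\gamma_{j-1}/\gamma_j$. □

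### 3.4 Power Reserves up to the Critical Exponent

To get from $\kappa^\circ$ to $\kappa^*$, we need condition (C). It involves the unknown quantities $b$ and $D$, and we will verify it by intersecting the unknown worst case $Z$ with a member of the chain. This adds failures to $Z$. The following estimate controls their price.

**Lemma 3.7.** *Let $1<q\le6$ and $B(x):=x^q-1-q(x-1)$. For $x\ge0$ and $0\le m\le1/6$, we have*

$$B(x+m)-B(x)\le4\big((q-1)m+B(x)\big).$$

*Proof.* Write $h:=q-1$. Taylor's theorem gives $B(1+m)\le\frac12qhm^2(7/6)^4\le hm$. This settles the case $x\le1$, because $B\ge0$ and the left-hand side increases with $x$.

For $x\ge1$, we integrate $B'(x+s)\le qx^h(1+s)^h-q$ over $s\in[0,m]$ and get

$$B(x+m)-B(x)\le x^hB(1+m)+mB'(x)\le hm+2mB'(x).$$

Moreover, $B''\le hB'+qh$ and $B'(x)\ge qh\ln x$, so that

$$(B'-12B)'(x)\le qh(1-7\ln x).$$

This bound is at most $qh$, and it is negative for $x\ge1.2$. Hence $B'-12B\le0.2qh\le1.2h$ on $[1,\infty)$. Altogether, $B(x+m)-B(x)\le3.4hm+24mB(x)$, which proves the claim. □

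**Lemma 3.8.** *Let $f(\Gamma)=\beta\Gamma^q$ with $1<q\le q^*$. In polynomial time, we can compute a scenario $Y$ together with one of the conditions* (A), (B), (C) *which it fulfils.*

*Proof.* Let $t$ minimize $L+f$ over the real interval $[0,r]$, and let $v_0\le v$ be the minimum value. If $t=\gamma_j$ for some $j$, then $Y_j$ fulfils (A). Otherwise, $\gamma_{J-1}<t<\gamma_J$ for some $J$, and $\mu:=f'(t)=\nu_J$. Define

$$B(x):=f(x)-f(t)-\mu(x-t),\qquad w:=\psi(\emptyset)+\sum_{i\in C}\min\{z_i,\mu\}.$$

For $j\in\{J-1,J\}$, we have $w=\psi(Y_j)+\mu\gamma_j$ and

$$v_0=w-B(0)=\psi(Y_j)+f(\gamma_j)-B(\gamma_j).\tag{12}$$

The point $u:=tq^{1/(q-1)}$ satisfies $f(u)=\mu u$ and $B(0)=B(u)=\kappa(f)\mu u\le\kappa^*\mu u$.

*Case 1:* Let $\gamma_J\le u$. Differentiation shows that $B/f$ increases on $[t,\infty)$. Hence $B(\gamma_J)\le\kappa^*f(\gamma_J)$, and $Y_J$ fulfils (A) by (12).

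*Case 2:* Let $\gamma_J>u$. Then $w-\psi(\emptyset)\ge\mu\gamma_J\ge B(0)/\kappa^*$, which implies

$$v_0-\psi(\emptyset)\ge(e-2)B(0)\qquad\text{and}\qquad v_0\ge pw+\kappa^*\psi(\emptyset).\tag{13}$$

*Case 2.1:* Let $\gamma_{J-1}\ge t/e$. As $B$ is convex with $B(t)=0$, we have $B(\gamma_{J-1})\le(1-1/e)B(0)$. By (2), $(1-\kappa^\circ)(1-1/e)=\kappa^\circ(e-2)$. Thus (13) gives

$$(1-\kappa^\circ)B(\gamma_{J-1})\le\kappa^\circ(v_0-\psi(\emptyset)).$$

By (12), this means that $Y_{J-1}$ fulfils (B).

*Case 2.2:* Let $\gamma_{J-1}<t/e$. We return the member of the chain which minimizes $\psi(Y)+f(\gamma(Y))+\kappa^*\Delta(Y)$. It suffices to show that some member of the chain fulfils (C).

Set $x:=\gamma(Z)$ and

$$\sigma:=\sum_{i\in Z}[z_i-\mu]^+=\sum_{j=1}^{J-1}(\nu_j-\nu_{j+1})|Z\setminus Y_j|.$$

Inequality (11) gives $\psi(Z)+\mu x\ge w+\sigma$. Together with (13), we obtain

$$v\ge v_0+\sigma+B(x)\ge pw+\kappa^*\psi(\emptyset)+\sigma+B(x).\tag{14}$$

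Let $I\le J-1$ be the largest index with $|Z\setminus Y_I|\le p\gamma_I$. It exists because the index 0 qualifies. Write $Y:=Y_I$, $\tau:=\gamma_I$ and $m:=|Z\setminus Y|$. By the choice of $I$,

$$\psi(Y)+\mu\tau-w=\sum_{i\in Y}[z_i-\mu]^+\le\sum_{j=I+1}^{J-1}(\nu_j-\nu_{j+1})\gamma_j\le\frac\sigma p.\tag{15}$$

The scenario $Z\cap Y$ has $x+m$ failures. By (5) and the monotonicity of $\Delta$,

$$\psi(Z\cap Y)=G(Z\cap Y)+\Delta(Z\cap Y)\ge\omega-f(x+m)-b+\Delta(Y).$$

By submodularity and (11), which is tight for $Y$,

$$\psi(Z)-\psi(Z\cap Y)\ge\psi(Z\cup Y)-\psi(Y)\ge z(Z\setminus Y)\ge\mu m.$$

We add these two inequalities and use $\psi(Z)=\omega-D-f(x)$. This gives

$$\Delta(Y)-(b-D)\le B(x+m)-B(x).\tag{16}$$

We have $m\le p\tau\le pt/e<t/6$, and $\tau\le t$ implies $\mu\tau-f(\tau)\ge(q-1)f(t)\tau/t$. Lemma 3.7, with arguments scaled by $t$ and values by $f(t)$, therefore yields

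$$B(x+m)-B(x)\le4\big(p(\mu\tau-f(\tau))+B(x)\big).$$

Since $p\kappa^*\le1/4$, we conclude from (16) and (15) that

$$p\big(\psi(Y)+f(\tau)+\kappa^*\Delta(Y)-\kappa^*(b-D)\big)\le p(\psi(Y)+\mu\tau)+B(x)\le pw+\sigma+B(x).$$

By (14), the scenario $Y$ fulfils (C). □

### 3.5 The Algorithm for Wide Instances

**Theorem 3.9.** *Let $f(\Gamma)=\beta\Gamma^q$ with $1\le q\le q^*$, or let $f$ be any reserve with $\kappa(f)<\kappa^\circ$. For every $\varepsilon>0$, there are $\delta>0$ and a randomized polynomial-time algorithm with ratio $1-1/e-\varepsilon$ on all $\delta$-wide instances of Problem (1).*

*Proof.* We compute the core, set $y^1:=0$ and perform $n^2$ rounds. In round $j$, we draw fresh estimates at $y^j$. Lemma 3.6, which covers $q=1$, or Lemma 3.8 provides a scenario $Y$, and Lemma 3.5 provides its weight $\alpha$. We set

$$a^j:=\alpha a_Y+(1-\alpha)a_\emptyset$$

and let $y^{j+1}$ be the Euclidean projection of $y^j+a^j/(n\lambda)$ onto $P$. This projection onto a matroid polytope can be computed in polynomial time. At the end, we pick one of $y^1,\dots,y^{n^2}$ uniformly at random and round it by Lemma 3.3.

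Projection does not increase the distance to $y^*$, and $\|a^j\|_2^2\le n\lambda^2$. Hence

$$\|y^{j+1}-y^*\|_2^2\le\|y^j-y^*\|_2^2-\frac2{n\lambda}(a^j)^T(y^*-y^j)+\frac1n.$$

We sum over all rounds and use $\|y^*\|_2^2\le n$. This shows that the average of $(a^j)^T(y^*-y^j)$ is at most $\lambda$.

With probability at least $1-\varepsilon$, all estimates are accurate. In this case, Lemma 3.5 bounds the average deficit by $\omega/e+4\lambda$. The average of $\operatorname{val}(y^j)$ is then at least $(1-1/e)\omega-5\lambda$. Since $\lambda\le\varepsilon\omega$ and $\operatorname{grob}\ge0$, Lemma 3.3 gives $\mathbb E[\operatorname{grob}(H)]\ge(1-1/e-O(\varepsilon))\omega$. Rescaling $\varepsilon$ completes the proof. □

The algorithm does not need to know $\omega$, and it never evaluates $\operatorname{grob}$. Its running time is polynomial although the worst case may contain linearly many failures.

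## 4 Uncertainty Reserves with a Large Gap

All instances in this section have a plain cardinality constraint $|H|\le k$. We rely on two standard tools.

**Lemma 4.1.** *Let $h_0,h_1,h_2$ be monotone submodular functions such that $h_1-h_0$ and $h_2-h_1$ are non-increasing. Then $\min\{h_0,h_1,h_2\}$ is monotone and submodular.*

*Proof.* Monotonicity is clear. Let the minimum be attained by $h_i$ at $S$ and by $h_j$ at $T$, where $i\le j$. Then

$$h_j(S\cup T)-h_j(T)\le h_j(S)-h_j(S\cap T)\le h_i(S)-h_i(S\cap T),$$

which implies the submodular inequality for $S$ and $T$. □

**Lemma 4.2.** *Let $g\le1$ be a random objective and $g^\circ$ a fixed function. Suppose that $\Pr[g(S)\ne g^\circ(S)]\le\pi$ for every $S\subseteq N$, and that $\Pr[\operatorname{grob}(H)>\alpha]\le\pi$ for every $H\in X$. Then every algorithm with at most $T$ value queries has expected robust value at most $\alpha+(T+1)\pi$ for some realization of $g$.*

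*Proof.* Fix the random choices of the algorithm and run it on $g^\circ$. Except with probability $(T+1)\pi$, the function $g$ gives the same answers and the common output has robust value at most $\alpha$. Now average over the random choices. □

Below, "with high probability" means with probability $1-e^{-\Omega(n)}$. All such statements follow from Hoeffding's inequality for sampling without replacement. We may normalize one value of $f$, as scaling $f$ and $g$ by a common factor does not change any ratio.

### 4.1 Hiding a Bad Scenario

**Theorem 4.3.** *For every reserve $f$ and every fixed $\alpha>1-\kappa(f)$ with $\alpha\le1$, an algorithm with ratio $\alpha$ for Problem (1) needs $2^{\Omega(n)}$ value queries for infinitely many $n$.*

*Proof.* The assumption implies $\kappa(f)>0$. Fix a small $\varepsilon<\kappa(f)/5$. There are arbitrarily large $u$ and $t\le u$ with $t/u-f(t)/f(u)\ge\kappa(f)-\varepsilon$. Normalize $f(u)=1$, and set

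$$w:=\lceil\varepsilon u\rceil,\qquad k:=u+w,\qquad n:=\lceil k/\varepsilon\rceil,\qquad\vartheta:=t/k-\varepsilon.$$

For large $u$, we have $\vartheta\ge t/u-3\varepsilon\ge\varepsilon$. Let $K$ be a uniformly random set of $\lceil\vartheta n\rceil\ge k$ items, and define

$$g(S):=\min\Big\{\frac{|S|}w,\ \ 1-\vartheta+\varepsilon+\frac{|S\cap K|}w,\ \ 1\Big\}.$$

This function is monotone and submodular by Lemma 4.1. A $k$-subset of $K$ keeps the value 1 under up to $u$ failures, so $\omega=1$.

A fixed set $S$ with $|S|\le w$ satisfies $|S\setminus K|\le(1-\vartheta+\varepsilon)w$ with high probability. In this case, $g(S)$ equals $g^\circ(S):=\min\{|S|/w,1\}$. For larger sets, we apply this to a fixed subset of size $w$ and use monotonicity.

A fixed feasible $H$ satisfies $|H\cap K|\le t$ with high probability. The failure of $H\cap K$ then shows

$$\operatorname{grob}(H)\le1-\vartheta+\varepsilon+f(t)\le1-\kappa(f)+5\varepsilon.$$

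The claim follows from Lemma 4.2. □

By Theorems 3.1 and 4.3, a convex reserve admits a constant ratio on all instances if and only if $\kappa(f)<1$. For power reserves, the best ratio lies between $(1-\kappa(f))/4$ and $1-\kappa(f)$.

### 4.2 Hiding a Bad Scenario and the Optimum

On wide instances, an algorithm can afford to select all the items among which a bad scenario is hidden, so the above construction is not enough. We therefore hide the optimum as well. In the hidden scenario, the surviving items overlap with what the algorithm can find, but not with the hidden optimum.

**Theorem 4.4.** *Let $f$ be a reserve with $\kappa(f)>\kappa^*$. There is an $\varepsilon_0>0$ such that, for every $\delta>0$, an algorithm with ratio $1-1/e-\varepsilon_0$ on $\delta$-wide instances needs $2^{\Omega(n)}$ value queries for infinitely many $n$.*

*Proof.* Fix $\kappa'$ with $\kappa^*<\kappa'<\kappa(f)$, and fix $\sigma\in(0,1]$ with $(1+2\sigma)/\kappa'<e-1$. Set

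$$c:=\frac\sigma{20},\qquad\eta:=\frac{c(1+2\sigma)}{\kappa'},\qquad a:=1-\eta-c.$$

Then $a\ge1-ec$, which implies $c/\sigma\le ae^{-2}$. Moreover,

$$\frac ae+c-\frac1e=\frac ce\Big(e-1-\frac{1+2\sigma}{\kappa'}\Big)=:2\varepsilon_0>0.\tag{17}$$

Fix a positive $\varepsilon\le\min\{c\sigma/3,\varepsilon_0/5\}$. Choose a large $u$ with $\kappa_u(f)\ge\kappa'$, and let $t$ attain the maximum in Definition 2.2. We normalize $f(u)=\eta$ and write $W:=1-f(t)$.

*Step 1: Functions of one variable.* Let $\chi(0):=1-\eta$. Let $\chi'$ equal $c$ on $[0,1]$, decrease linearly to 0 on $[1,1+\sigma]$ and vanish afterwards. Define $\theta$ and $d$ by

$$\theta'=\chi'-\theta,\qquad\theta(0)=\chi(0),\qquad d(s):=\theta(s)-ae^{-s}.$$

Then $d'=\chi'-d$ and $d(0)=c$, so $d=c$ on $[0,1]$. As $\chi'$ is non-increasing, $(d-\chi')'\ge-(d-\chi')$. Thus $d\ge\chi'\ge0$, and $d$ is non-increasing. It follows that

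$$\theta'(s)\le-ae^{-s}\qquad\text{and}\qquad\theta''=\chi''-\theta'\ge0.\tag{18}$$

For the second inequality, note that $\chi''\ge-ae^{-2}$ and that $\chi''$ vanishes beyond 2. Hence $\theta$ is positive, decreasing and convex, with $|\theta'|\le1$ and $\theta(1)=a/e+c$.

*Step 2: Functions of two variables.* For $x\in[0,1]$ and $y\ge0$, let $\bar x:=[x-\varepsilon]^+$, $\bar y:=y+\min\{x,\varepsilon\}$ and $Q:=(1-\bar x)e^{-\bar y}$. Define

$$\varphi_0:=\chi(\bar y)-(1-\bar x)\theta(\bar y),\qquad\varphi_1:=\varphi_0+W-\chi(y+\varepsilon),\qquad\varphi_2:=1-aQ.$$

Their partial derivatives are continuous and are given by the following table.

| | $\partial_x$ | $\partial_y$ for $x\le\varepsilon$ | $\partial_y$ for $x\ge\varepsilon$ |
|---|---|---|---|
| $\varphi_0$ | $\theta(\bar y)$ | $\theta(\bar y)$ | $\chi'(\bar y)-(1-\bar x)\theta'(\bar y)$ |
| $\varphi_1$ | $\theta(\bar y)$ | $\theta(\bar y)-\chi'(y+\varepsilon)$ | $-(1-\bar x)\theta'(\bar y)$ |
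| $\varphi_2$ | $ae^{-\bar y}$ | $ae^{-\bar y}$ | $(1-\bar x)ae^{-\bar y}$ |

In each column, the entries are non-negative and do not increase from top to bottom. This follows from (18) and from $d(\bar y)\ge\chi'(\bar y)\ge\chi'(y+\varepsilon)$.

Every entry is also non-increasing in $x$ and in $y$. Only the central entry needs a comment. Its $y$-derivative is $\theta'(\bar y)-\chi''(y+\varepsilon)$. If $\chi''(y+\varepsilon)\ne0$, then $\bar y\le2$, and the derivative is at most $-ae^{-2}+c/\sigma\le0$.

We now truncate by setting $\hat\varphi_j:=\min\{\varphi_j,\varphi_j(1,3)\}$. For $y\le3$, this changes nothing. For $s\ge2$, the function $\chi$ is constant and $\theta(s)=a'e^{-s}$ with some $a'\ge a$. So for $y\ge2$,

$$\hat\varphi_j=\text{const}_j-a_j\max\{Q,Q(1,3)\},\qquad a_0=a_1=a',\quad a_2=a.$$

In both regions, and hence everywhere, $\hat\varphi_1-\hat\varphi_0$ and $\hat\varphi_2-\hat\varphi_1$ are non-increasing. We evaluate the first difference for large $y$ and the second at the origin, which gives

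$$\hat\varphi_1-\hat\varphi_0\ge\eta-f(t)-c(1+\sigma),\qquad\hat\varphi_2-\hat\varphi_1\le f(t)+c(1+\sigma).\tag{19}$$

*Step 3: The instance.* Let $w:=\lceil\varepsilon u\rceil$ and $s_0:=5+\ln(1/\varepsilon)$. Let $\ell$ be a constant multiple of $u$ which is large enough that $u+w\le\varepsilon\ell$, $u/\eta\le\varepsilon\ell$ and $u/\eta<\lfloor\delta\ell\rfloor$. The ground set consists of two disjoint parts $A$ and $E$ with

$$|A|=u+w,\qquad|E|=\lceil2s_0/\varepsilon\rceil\,\ell.$$

Thus $n=\Theta(u)$. We set $k:=|A|+\ell$ and choose $K\subseteq A$ with $|K|=t$ and $O\subseteq E$ with $|O|=\ell$ uniformly at random.

For $S\subseteq N$, let $x:=|S\cap O|/\ell$ and $y:=|S\cap(E\setminus O)|/\ell$, and define

$$g(S):=\min\Big\{\hat\varphi_0(x,y)+\frac{|S\cap A|}w,\ \ \hat\varphi_1(x,y)+\frac{|S\cap K|}w,\ \ \hat\varphi_2(x,y)\Big\}.\tag{20}$$

By Step 2 and Lemma 4.1, $g$ is monotone and submodular. We have $\varphi_0(0,0)=0$, and (19) with $\eta-f(t)\ge\kappa'\eta$ gives $\hat\varphi_1\ge\hat\varphi_0$. Hence $g(\emptyset)=0$. Convexity yields $f(\Gamma)>1$ for $\Gamma>u/\eta$. Since $\omega\le1$, the instance is $\delta$-wide.

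*Step 4: The optimal value.* We show $\operatorname{grob}(A\cup O)\ge1-2\varepsilon$. Consider $j$ failures, where we may assume $j\le u/\eta$. The survivors have $x\ge1-\varepsilon$ and $y=0$. The values of $\hat\varphi_0,\hat\varphi_1,\hat\varphi_2$ are thus at least $1-\eta-2\varepsilon$, $W-2\varepsilon$ and $1-2\varepsilon$.

For the first term of (20), either $j\ge u$ and $f(j)\ge\eta$, or at least $w$ items of $A$ survive. For the second term, at least $[t-j]^+$ items of $K$ survive, and the choice of $t$ implies

$$f(t)-f(j)\le[t-j]^+\,\eta/u\le[t-j]^+/w.$$

So each of the three terms is at least $1-2\varepsilon-f(j)$, as claimed.

*Step 5: Both sets are hidden.* Fix $S\subseteq N$, and let $\vartheta:=t/|A|\ge t/u-2\varepsilon$. By (19),

$$\hat\varphi_1-\vartheta\hat\varphi_0-(1-\vartheta)\hat\varphi_2\ge\vartheta\eta-f(t)-c(1+\sigma)\ge\kappa'\eta-2\varepsilon-c(1+\sigma)\ge\varepsilon.$$

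With high probability, $|S\cap K|\ge\vartheta|S\cap A|-\varepsilon w$. The middle term of (20) is then at least a convex combination of the other two, so it can be omitted.

Next, let $s:=|S\cap E|/\ell=x+y$. If $s\le s_0$, then $\mathbb E[x]\le\varepsilon/2$, and $x\le\varepsilon$ with high probability. In this case, $\hat\varphi_0$ and $\hat\varphi_2$ depend only on $s$. If $s>s_0$, then $Q\le e^{1-s_0}\le Q(1,3)$, and both functions take their truncation values. With high probability, $g(S)$ therefore equals

$$g^\circ(S):=\min\{\hat\varphi_0(0,s)+|S\cap A|/w,\ \hat\varphi_2(0,s)\},$$

which depends neither on $K$ nor on $O$.

*Step 6: The value of a fixed solution.* A fixed feasible $H$ has $s\le1+\varepsilon$, and $x\le\varepsilon$ with high probability. Let the items in $H\cap K$ fail. The middle term of (20) and Equation (17) give

$$\operatorname{grob}(H)\le\chi(s)-\theta(s)+W-\chi(y+\varepsilon)+f(t)\le1-\theta(1)+\varepsilon=1-\frac1e-2\varepsilon_0+\varepsilon.$$

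By Lemma 4.2, an expected value above $1-1/e-2\varepsilon_0+2\varepsilon$ on all these instances requires $2^{\Omega(n)}$ queries. An algorithm with ratio $1-1/e-\varepsilon_0$ exceeds this value by Step 4 and $\varepsilon\le\varepsilon_0/5$. □

**Remark 4.5.** No reserve allows a fixed ratio above $1-1/e$ on $\delta$-wide instances with polynomially many queries. To see this, take $A=\emptyset$, a large $k=\ell$ and $g:=\hat\varphi_2$ with $a=1$, where $\varepsilon$ is arbitrarily small. As in Steps 4 and 5, $\omega\ge1-2\varepsilon$ and $O$ is hidden, while a fixed feasible set has value at most $1-1/e$ with high probability. The ratio in Theorem 3.9 is thus optimal.

For power reserves, the conditions in Theorems 3.9 and 4.4 are complementary, which leads to our main result.

**Corollary 4.6.** *For $f(\Gamma)=\beta\Gamma^q$ with $\beta>0$ and $q\ge1$, the following statements are equivalent in the value-oracle model.*

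1. *For every $\varepsilon>0$, there is a $\delta>0$ such that the ratio $1-1/e-\varepsilon$ is achievable on $\delta$-wide instances in randomized polynomial time.*
2. *The exponent fulfils $q\le q^*$, where $q^*=5.99\ldots$ solves $(q-1)q^{-q/(q-1)}=1/(e-1)$.*

## 5 Conclusions

For monotone submodular objectives, the choice of the uncertainty reserve determines how well the globalized Γ-robust counterpart can be approximated. A convex reserve admits a constant ratio over all matroids exactly if it satisfies a doubling condition. On wide instances, power reserves retain the optimal nominal ratio exactly up to the exponent $q^*$. This range includes the linear and quadratic reserves used by Bärmann et al. (2019). With these, a planner can control the decay of a solution under any number of failures without giving up anything in the approximation guarantee.

Some questions remain open. For reserves other than powers, our results do not decide whether the nominal ratio is retained when $\kappa^\circ\le\kappa(f)\le\kappa^*$. We have also not determined the exact ratio on wide instances beyond $q^*$, or closed the factor of 4 for power reserves on arbitrary instances. Finally, our lower bounds concern value oracles, and explicitly given objectives such as coverage functions may have different thresholds.

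## References

Bärmann, A., Büsing, C., and Liers, F. (2019). Globalized robust optimization with Gamma-uncertainties. Preprint, 10 May 2019.

Ben-Tal, A., Boyd, S., and Nemirovski, A. (2006). Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. *Mathematical Programming*, 107(1-2):63–89.

Ben-Tal, A., Brekelmans, R., den Hertog, D., and Vial, J.-P. (2017). Globalized robust optimization for nonlinear uncertain inequalities. *INFORMS Journal on Computing*, 29(2):350–366.

Bertsimas, D. and Sim, M. (2004). The price of robustness. *Operations Research*, 52(1):35–53.

Bogunovic, I., Mitrović, S., Scarlett, J., and Cevher, V. (2017). Robust submodular maximization: A non-uniform partitioning approach. arXiv:1706.04918.

Bogunovic, I., Zhao, J., and Cevher, V. (2018). Robust maximization of non-submodular objectives. arXiv:1802.07073.

Călinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766.

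Chekuri, C., Vondrák, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. In *Proceedings of FOCS 2010*, pages 575–584. Full version: arXiv:0909.4348.

Dütting, P., Fusco, F., Lattanzi, S., Norouzi-Fard, A., Svensson, O., and Zadimoghaddam, M. (2024). The cost of consistency: Submodular maximization with constant recourse. arXiv:2412.02492.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach.

Filmus, Y. and Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2):514–542.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87.

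Fu, S., Zhang, Q., and Tao, D. (2026). A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. (2008). Robust submodular observation selection. *Journal of Machine Learning Research*, 9:2761–2801.

Nemhauser, G. L. and Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188.

Orlin, J. B., Schulz, A. S., and Udwani, R. (2018). Robust monotone submodular function maximization. *Mathematical Programming*, 172:505–537.

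Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737.

Tzoumas, V., Gatsis, K., Jadbabaie, A., and Pappas, G. J. (2017). Resilient monotone submodular function maximization. arXiv:1703.07280.

Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. (2022). Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *Proceedings of ICML 2022*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML 2003*, pages 928–936.
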